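\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ptime}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\SEQ}{\textsf{SEQ-CONTROL}}
\newcommand{\ORBIT}{\textsf{ORBIT}}
\newcommand{\Ftwo}{\mathbb{F}_2}

\title{A Complexity Classification of Sequential Controllability of
  Boolean Networks under Freeze Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Sequential controllability asks whether a Boolean network can be driven
to a target by a sequence of interventions. Alhazov et al.\ proved that
two versions of this problem, CoFaSe and \SEQ, are \PSPACE-complete.
They conjectured that a third one, ConEvs, in which the control only
changes at stable states, is in \PSPACE. Their lower bound comes from
networks which are already hard without any control. We classify all
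three problems for every finite set of allowed update functions. In our
setting, controls freeze variables, starting and target states are
listed explicitly, CoFaSe and ConEvs are synchronous, and ConEvs ends in
a stable state. We show that \SEQ{} is \PSPACE-complete as soon as one
non-constant function is allowed, even for disjoint cycles of copying
variables with one knock-out at a time. We confirm the conjecture and
show that ConEvs is \PSPACE-complete even for linear networks, for which
CoFaSe is equivalent to the orbit problem over $\Ftwo$ and lies in
$\NP\cap\coNP$. For disjunctive networks the order is reversed: CoFaSe
is \NP-complete and ConEvs is in \Ptime.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean networks describe a regulatory system by binary variables, each
with a function prescribing its next value. A gene knock-out or knock-in
is represented by freezing a variable to 0 or to 1. Several such
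interventions, applied one after another, can lead to states which no
single intervention reaches. This motivates the study of
\emph{sequential} controllability~\cite{Mandon,Pardo}.

The problem has three versions, which differ in when the control may
change. In CoFaSe~\cite{Pardo} it changes freely. Under the ConEvs
semantics~\cite{Pardo} it changes only after the network has reached a
stable state. In \SEQ~\cite{Alhazov} the allowed changes are listed in
the input. Alhazov, Ferrari-Dominguez, Freund, Glade, and
Ivanov~\cite[Theorems~4 and~5]{Alhazov} proved that \SEQ{} and CoFaSe
are \PSPACE-complete. They left the complexity of ConEvs open and
conjectured membership in \PSPACE. Their lower bound uses no control
inputs, so it does not tell how difficult it is to control a network
whose own dynamics is simple.

A standard way to obtain simple networks is to restrict the update
functions. Complete classifications of this kind are known for the
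existence of stable states~\cite{Kosub} and of cyclic
attractors~\cite{Drobyshev}. Uncontrolled reachability stays
\PSPACE-complete under strong restrictions~\cite{Barrett}, in particular
for monotone networks~\cite{RiosWilson}. Work on the control of
conjunctive networks~\cite{Gao,Weiss} and of XOR networks~\cite{Fok}
characterizes or minimizes the sets of variables which make a network
controllable by unconstrained inputs. We are not aware of an earlier
classification for any of the three problems above.

\begin{table}[t]
\centering
\caption{Sequential controllability under freeze controls, with update
functions from a fixed finite non-empty set $\Gamma$. The type of
$\Gamma$ is the first row which applies. CoFaSe and ConEvs are
synchronous, and ``-c'' stands for ``-complete''.}
\label{tab:main}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\hline
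Functions in $\Gamma$ & CoFaSe & ConEvs & \SEQ\\
\hline
(a) all constant & in \Ptime & in \Ptime & \NP-c\\
(b) all unary & in \Ptime & in \Ptime & \PSPACE-c\\
(c) all disjunctive or all conjunctive & \NP-c & in \Ptime & \PSPACE-c\\
(d) all affine & $\equiv\ORBIT$ & \PSPACE-c & \PSPACE-c\\
(e) any other set & \PSPACE-c & \PSPACE-c & \PSPACE-c\\
\hline
\end{tabular}
\end{table}

Our aim is to prove the classification in Table~\ref{tab:main}, where
\ORBIT{} is the orbit problem over $\Ftwo$, a problem in
$\NP\cap\coNP$. We also prove the conjecture of~\cite{Alhazov} for
arbitrary Boolean control networks. The conjectured upper bound is a
short argument, and the CoFaSe and \SEQ{} entries of row~(e) follow by
known techniques. The main work lies in two lower bounds, in which the
hardness is created by the sequencing of controls:
\begin{enumerate}
\item ConEvs is \PSPACE-hard for \emph{linear} networks, even between
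  two stable states of the uncontrolled network.
\item \SEQ{} is \PSPACE-hard for synchronous networks consisting of
  \emph{disjoint cycles of copying variables}, even if every control
  knocks out a single variable.
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions, and
Section~\ref{sec:sim} collects simulations between networks.
Sections~\ref{sec:linear} and~\ref{sec:cycles} prove the two lower
bounds. Section~\ref{sec:low} treats the entries in \NP.
Section~\ref{sec:main} proves the conjecture and assembles the
classification, which is then discussed in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Boolean Control Networks (BCN)}

Let $X$ be a set of $n$ variables. A state is a map $s:X\to\{0,1\}$,
which we also view as a vector and as the set of variables equal to 1.
The set of states is $S_X$. A Boolean network is a map $F:S_X\to S_X$,
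with update functions $f_x(s)=F(s)(x)$. A state $s$ is \emph{stable} if
$F(s)=s$. A \emph{mode} is a set $M\subseteq 2^X$. A step under $M$
chooses a member of $M$ and updates its variables simultaneously. The
synchronous mode is $\{X\}$, and the asynchronous mode consists of the
singletons. We write $x(i)$ for the value of $x$ at time $i\geq 0$.
Step $i$ leads from time $i$ to time $i+1$.

A BCN is a family of networks $F_\mu$ indexed by controls $\mu$. Except
in Theorem~\ref{thm:conj}, we use \emph{freeze controls}. The BCN is
then given by a network $F$ and a set $C\subseteq X$ of controllable
variables, and a control is a partial map $\mu$ from $C$ to $\{0,1\}$.
The network $F_\mu$ is obtained by replacing $f_c$ with the constant
$\mu(c)$ wherever $\mu(c)$ is defined. Such variables are
\emph{frozen}, and the others are \emph{free}.

\subsection{Sequential Controllability of BCN}

An instance contains a BCN and two sets of states $S_\alpha$ and
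$S_\omega$. It asks whether every $s\in S_\alpha$ can be driven to some
$t\in S_\omega$ in one of the following ways.
\begin{itemize}
\item \emph{CoFaSe.} The mode is synchronous, and each step may use any
  control.
\item \emph{ConEvs.} The mode is synchronous. We write
  $s\Rightarrow_\mu s'$, and call this a \emph{phase}, if
  $s'=F_\mu^k(s)$ for some $k\geq0$ and $s'$ is stable for $F_\mu$. The
  state $t$ must be reached from $s$ by one or more phases.
\item \SEQ. The instance also contains a mode $M$ and a \emph{control
  mode} $\mathcal R$, which is a set of pairs of controls. The controls
  of successive steps must form a walk in the digraph $\mathcal R$,
  starting at any control which has a successor.
\end{itemize}
The sets $S_\alpha$, $S_\omega$, $M$, and $\mathcal R$ are listed
explicitly. As in the algorithms of~\cite{Alhazov}, each starting state
may use its own control sequence. For upper bounds it therefore suffices
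to treat one pair $(s,t)$. All our lower bounds hold for a single pair.

\subsection{Classes of Update Functions}

Fix a finite non-empty set $\Gamma$ of Boolean functions. In a
\emph{$\Gamma$-network}, each update function is a member of $\Gamma$
applied to some variables, not necessarily distinct. A function is
\emph{unary} if it depends on at most one argument. It is
\emph{disjunctive} (\emph{conjunctive}) if it is a constant or the
disjunction (conjunction) of some of its arguments. It is \emph{linear}
if it is the sum modulo~2 of some of its arguments, and \emph{affine} if
it or its negation is linear. The same words describe networks all of
whose update functions have the property. The \emph{type} of $\Gamma$
is the first row of Table~\ref{tab:main} which applies to it.

The problem \ORBIT{} asks, for a square matrix $A$ and vectors $v,w$
over $\Ftwo$, whether $A^kv=w$ for some $k\geq0$. It is the finite-field
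analogue of the problem of Kannan and Lipton~\cite{Kannan}.

\subsection{Boolean P Systems}

We only need the Boolean P systems of~\cite{Alhazov} whose guards are
always true. Such a system is a pair $(V,R)$ of an alphabet and a set of
labelled rules $r:A_r\to B_r$, with $A_r,B_r\subseteq V$. The rule $r$
is applicable to a configuration $W\subseteq V$ if $A_r\subseteq W$, and
it yields $(W\setminus A_r)\cup B_r$. We call the application
\emph{clean} if $B_r\cap W=\emptyset$. The result is then the symmetric
difference $W\mathbin{\triangle}(A_r\cup B_r)$.

It is \PSPACE-complete to decide whether a deterministic linear bounded
automaton (LBA) accepts an input, that is, reaches a specified accepting
configuration. The next lemma adapts the encoding
of~\cite[Lemma~2]{Alhazov}.

\begin{lemma}\label{lem:lba}
From an LBA $\mathcal M$ and an input $w$ one can construct in
polynomial time a Boolean P system $(V,R)$, distinct symbols
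$\iota,\kappa$, and distinct rules $r_0,r_1,r_2$ with the following
properties.
\begin{enumerate}
\item Every rule has $A_r\neq\emptyset$ and $A_r\cap B_r=\emptyset$. The
  only rule applicable to $\{\iota\}$ is $r_0$, and $\kappa\in B_{r_0}$.
  Moreover, $A_{r_1}=A_{r_2}$ and $B_{r_1}=B_{r_2}=\emptyset$.
\item If $\mathcal M$ accepts $w$, then clean applications of rules
  other than $r_1,r_2$ lead from $\{\iota\}$ to $A_{r_1}$.
\item Otherwise there is a family $\mathcal W\ni B_{r_0}$ of
  configurations, all containing $\kappa$, to each of which at most one
  rule is applicable. This rule is not $r_1$, its application is clean,
  and the result is in $\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode a configuration of $\mathcal M$ by the symbol $\kappa$, a symbol
$T_{v,j}$ for each cell $j$ holding the letter $v$, and a symbol
$H_{q,j}$ for the state $q$ and the head position $j$. Consider a triple
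$e=(q,v,j)$ for which $\mathcal M$ enters state $q'$, writes $v'$, and
moves to a cell $j'$ of the tape. Add a symbol $e$ and the rules
\[
 \{H_{q,j},T_{v,j}\}\to\{e\},\qquad \{e\}\to\{H_{q',j'},T_{v',j}\}.
\]
The rule $r_0$ rewrites $\{\iota\}$ into the code of the initial
configuration. Both $r_1$ and $r_2$ rewrite the code of the accepting
configuration into $\emptyset$. Each step of $\mathcal M$ corresponds to
two clean applications, which gives the first two properties.

If $\mathcal M$ does not accept, let $\mathcal W$ consist of the codes
along its run and the intermediate configurations. A code has one head
symbol and one letter per cell, and it is not the accepting code. An
intermediate configuration has one symbol $e$ and no head symbol. In
both cases only the next rule of the simulation is applicable. \qed
\end{proof}

\section{Simulations between Boolean Control Networks}
\label{sec:sim}

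In this section we adapt standard simulations between networks (see,
e.g., \cite{RiosWilson}) to the presence of controls. The simplest one
is to \emph{complement} some variables. This change of coordinates maps
freeze controls to freeze controls and preserves the answers to all
three problems.

Let $\Gamma^*$ be the set of functions obtained from members of $\Gamma$
by fixing some (possibly none or all) of the arguments to constants.

\begin{lemma}\label{lem:const}
Suppose that $\Gamma$ contains a non-constant function. Under the
synchronous mode, each of the three problems for $\Gamma^*$-networks
reduces to the same problem for $\Gamma$-networks. The reduction keeps
the controls and preserves stability of the starting and target states.
\end{lemma}

\begin{proof}
Let $g\in\Gamma$ be non-constant, and add uncontrollable variables $k_0$
and $k_1$. For $b\in\{0,1\}$ choose a point with $g(p_1,\dots,p_m)=b$,
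and put $f_{k_b}=g(k_{p_1},\dots,k_{p_m})$. Extend all starting and
target states by $k_0=0$ and $k_1=1$. These values never change, so
$k_0$ and $k_1$ can replace the constants. \qed
\end{proof}

Now suppose that $F=h_D\circ\dots\circ h_1$, where
$h_j:S_{X_{j-1}}\to S_{X_j}$, the sets $X_0,\dots,X_{D-1}$ are disjoint,
and $X_0=X_D=X$. The \emph{layered network} $G$ has the variables
$X_0\cup\dots\cup X_{D-1}$ and updates $X_j$ by applying $h_j$ to
$X_{j-1}$, for $1\leq j\leq D$. Its controllable set is still
$C\subseteq X$. Put
\[
  e(s)=\bigl(s,\;h_1(s),\;\dots,\;h_{D-1}\circ\dots\circ h_1(s)\bigr).
\]

\begin{lemma}\label{lem:layers}
The stable states of $G_\mu$ are the states $e(s)$ with $s$ stable for
$F_\mu$. Replacing $(F,s,t)$ by $(G,e(s),e(t))$ preserves the answer to
ConEvs, and also to CoFaSe if $C=\emptyset$.
\end{lemma}

\begin{proof}
The first statement follows by writing the stability equations layer by
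layer. Let $y(i)$ be the $X$-part of $G_\mu^i(e(s))$, and put $y(i)=s$
for $i<0$. By induction on $i\geq0$, the $X_j$-part at time $i$ is
$h_j\circ\dots\circ h_1(y(i-j))$ for $j<D$. Hence $y(i)=F_\mu(y(i-D))$
for $i\geq1$. It follows that
\[
 y(i)=F_\mu^{\lceil i/D\rceil}(s)\quad\text{and}\quad
 G_\mu^{kD}(e(s))=e(F_\mu^k(s)).
\]
Thus $G_\mu$ leads from $e(s)$ to $e(s')$ if and only if $F_\mu$ leads
from $s$ to $s'$. Together with the first statement, this proves the
second. \qed
\end{proof}

\begin{corollary}\label{cor:xor}
Let $\Gamma$ have type~(d). Then ConEvs, and CoFaSe with $C=\emptyset$,
reduce in polynomial time from linear networks to $\Gamma$-networks,
preserving stability of the starting and target states.
\end{corollary}

\begin{proof}
The set $\Gamma^*$ contains $x\oplus y\oplus b$ for some constant $b$,
hence also the identity and both constants. A linear map is computed by
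a layered circuit of polynomial size made of binary sums, identities,
and constants. Apply Lemma~\ref{lem:layers}, complement all variables if
$b=1$, and apply Lemma~\ref{lem:const}. \qed
\end{proof}

\section{Linear Networks Simulate Boolean P Systems}
\label{sec:linear}

A clean application of a rule adds a fixed vector to the configuration,
which a linear network can do. The difficulty is applicability, which is
a conjunction. We give every precondition of a rule its own controllable
variable, which reads that precondition when it is released. We then
arrange that the network never stabilizes if two variables of the same
rule disagree.

\begin{example}
For the rule $\{a,b\}\to\{c\}$, take controllable variables $u,u'$ and
put
\[
 f_a=f_u=a\oplus u,\qquad f_b=f_{u'}=b\oplus u,\qquad f_c=c\oplus u.
\]
Write states as $abc|uu'$. Releasing $u$ and $u'$ gives
$110|00\to110|11\to001|00$, a correct application. If $b$ is absent, we
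get $100|00\to100|10\to011|01$. This application is illegal, and the
disagreement of $u$ and $u'$ reveals it. \qed
\end{example}

\begin{theorem}\label{thm:linear}
ConEvs is \PSPACE-hard for linear networks, even if the only starting
state is $0$ and the only target is a stable state of the uncontrolled
network.
\end{theorem}

\begin{proof}
Let $(V,R)$ be the system of Lemma~\ref{lem:lba}.

\paragraph{Construction.}
The \emph{core} of the network consists of the symbols $a\in V$, a
variable $u_{r,a}$ for each $r\in R$ and $a\in A_r$, and three variables
$\sigma,\hat\sigma,g$. The controllable variables are the $u_{r,a}$,
$\sigma$, and $g$. For each rule $r$, select one of the $u_{r,a}$ and
call it $u_r$. Put
\begin{align*}
 f_a&=a\oplus\bigoplus_{r:\,a\in A_r\cup B_r}u_r
   \qquad(a\in V,\ a\neq\iota),\\
 f_\iota&=\iota\oplus\sigma\oplus\hat\sigma\oplus
   \bigoplus_{r:\,\iota\in A_r\cup B_r}u_r,\\
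 f_{u_{r,a}}&=f_a,\qquad f_\sigma=f_{\hat\sigma}=\sigma,\qquad
 f_g=\sigma\oplus\kappa.
\end{align*}
The variables $\sigma,\hat\sigma,g$ serve to start the computation from
a stable state.

Let $N$ be the number of core variables. For each rule add a
\emph{counter} $z_r$ with $f_{z_r}=z_r\oplus u_r$. Call the pairs
$(u_{r,a},u_r)$ and the pair $(g,\hat\sigma)$ \emph{monitored}. For each
monitored pair $(y,y')$ add a \emph{ring} of new variables
$d_0,\dots,d_N$ with
\[
 f_{d_0}=d_N\oplus y\oplus y',\qquad f_{d_j}=d_{j-1}\quad(1\leq j\leq N).
\]
The starting state is $0$, and the target is $t=\{z_{r_1},z_{r_2}\}$.
The network is linear and is constructed in polynomial time. Both $0$
and $t$ are stable for it.

Call a state \emph{quiet} if all $u_{r,a}$ and all ring variables are 0
and $\sigma=\hat\sigma=g$. Write $W(i)=\{a\in V\mid a(i)=1\}$, and say
that $r$ \emph{fires} at time $i$ if $u_r(i)=1$.

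\paragraph{If $\mathcal M$ accepts, then $t$ is reachable.}
We use two kinds of phases between quiet states. In both, all monitored
pairs agree at all times, so the rings stay at~0.

Suppose first that $W(0)=\emptyset$. Freeze $\sigma$ to the opposite of
its value, freeze all $u_{r,a}$ to 0, and leave $g$ free. Then $\sigma$
changes at time 1, and $\hat\sigma$, $g$, and $\iota$ change at time~2.
The resulting state is quiet and stable under this control, and
$W(2)=\{\iota\}$.

Suppose next that $r$ applies cleanly to $W(0)$. Leave the variables
$u_{r,a}$ of this rule free, and freeze the other controllable variables
to their current values. At time~1, all $u_{r,a}$ are 1 and $W(1)=W(0)$.
At time~2, we have $W(2)=W(0)\mathbin{\triangle}(A_r\cup B_r)$, the
counter $z_r$ has flipped, and $u_{r,a}(2)=a(2)=0$ for $a\in A_r$. This
state is again quiet and stable under the control.

Now produce $\{\iota\}$, follow the applications of
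Lemma~\ref{lem:lba}(2), and apply $r_1$. Then do the same again, with
$r_2$ in place of $r_1$. The final configuration is empty. The counters
$z_{r_1}$ and $z_{r_2}$ have flipped once, while $\sigma$ and the other
counters have flipped an even number of times. The final state is
therefore $t$.

\paragraph{Analysis of an arbitrary phase.}
Let $s$ be quiet and let $s\Rightarrow_\mu s'$, for any control $\mu$.
We claim that $s'$ is quiet, and that at every time $i\geq0$ of the
trajectory of $F_\mu$ from $s$:
\begin{enumerate}
\item[(i)] every monitored pair agrees;
\item[(ii)] every rule which fires is applicable to $W(i)$.
\end{enumerate}

The core does not read the other variables, so it evolves by an affine
map whose linear part is an $N\times N$ matrix $L$. The difference
between the core states at times $i+1$ and $i$ is $L^i\delta$, for a
fixed vector $\delta$. It vanishes for large $i$, and
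$\ker L^i=\ker L^N$ for $i\geq N$. Hence the core is constant from time
$N$ on.

Take a monitored pair and put $\varepsilon(i)=y(i)\oplus y'(i)$. In the
stable state $s'$ all variables of its ring are equal, so the equation
for $d_0$ gives $y=y'$ in $s'$. Thus $\varepsilon(i)=0$ for $i\geq N$.
At time $N$ the ring holds
\[
 (d_0,\dots,d_N)=(\varepsilon(N-1),\dots,\varepsilon(0),0),
\]
and from then on it only rotates. Since it stabilizes, all these entries
are 0. This proves~(i) and shows that the rings are 0 in $s'$.

Stability of $z_r$ gives $u_r=0$ in $s'$, and stability of $\hat\sigma$
gives $\hat\sigma=\sigma$. By~(i), $s'$ is quiet. In particular, $\mu$
freezes no $u_{r,a}$ to 1. Each $u_{r,a}$ starts at 0. If it is frozen,
it stays 0. If it is free, it equals $a(i)$ at every time $i\geq1$,
because $a$ is uncontrollable and has the same update function. So
$u_r(i)=u_{r,a}(i)\leq a(i)$ for all $a\in A_r$ and all $i$, which
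proves~(ii).

\paragraph{If $\mathcal M$ does not accept, then $t$ is not reachable.}
The state $0$ is quiet, so the claim applies to every phase of a
sequence starting there. Let
$\mathcal W'=\mathcal W\cup\{\emptyset,\{\iota\}\}$. We show that a
phase with $W(0)\in\mathcal W'$ has $W(i)\in\mathcal W'$ for all $i$.
Whether $\sigma$ is free or frozen, $\sigma(i)=\sigma(1)$ for $i\geq1$.

If $\sigma(1)=\sigma(0)$, then $\sigma\oplus\hat\sigma$ is always 0.
When $W(i)\in\mathcal W'$, at most one rule fires, by~(ii) and
Lemma~\ref{lem:lba}. So $W(i+1)$ is either $W(i)$ or the result of a
clean application, and it lies in $\mathcal W'$.

If $\sigma(1)\neq\sigma(0)$, then (i) gives
$g(1)=\sigma(0)\neq\sigma(1)=g(2)$, so $g$ is free. Therefore
\[
 \sigma(i)\oplus\kappa(i)=g(i+1)=\hat\sigma(i+1)=\sigma(i),
\]
that is, $\kappa(i)=0$ for all $i\geq0$. In particular
$W(0)\subseteq\{\iota\}$. When $W(i)\subseteq\{\iota\}$, only $r_0$ can
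fire, and this would give $\kappa(i+1)=1$. So no rule fires, and
$W(i+1)\subseteq\{\iota\}$.

The rule $r_1$ is applicable to no member of $\mathcal W'$. By~(ii) it
never fires, so $z_{r_1}$ stays 0 and $t$ is not reached. \qed
\end{proof}

\section{Disjoint Cycles under Control Modes}
\label{sec:cycles}

In this section the network only rotates its bits, and serves as a clock
for the walk in the control mode. We first study such walks.

\subsection{Periodic Graphs}

A \emph{periodic graph} is a digraph with a source, which has no
incoming arcs, and a distinct sink. Some of the other vertices $v$ are
\emph{constrained}: they carry a modulus $m_v$, written in unary, and a
residue $a_v$. A walk $v_0,v_1,\dots,v_k$ is \emph{safe} if
$i\not\equiv a_{v_i}\pmod{m_{v_i}}$ whenever $v_i$ is constrained.

Reachability in time-dependent graphs is known to be \PSPACE-hard for
more expressive, symbolic time constraints~\cite{Austin}. To handle
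unary moduli, we borrow a method which G\"oller and Lohrey~\cite{Goller}
used for one-counter processes. It cuts a computation into rounds which
pass on very little information, as in Cai and Furst~\cite{Cai}, and
recovers the number of the round from its residues. The recovery uses
the following consequence of a theorem of Chiu, Davida, and Litow.

\begin{proposition}[\cite{Chiu}]\label{prop:crr}
Let $p_1,\dots,p_N$ be the first $N$ primes. The binary digits of an
integer $0\leq T<2^N$ can be computed in deterministic logarithmic space
from $N$ in unary and the residues $T\bmod p_1,\dots,T\bmod p_N$.
\end{proposition}

\begin{lemma}\label{lem:periodic}
It is \PSPACE-hard to decide whether a periodic graph has a safe walk
from the source to the sink.
\end{lemma}

\begin{proof}
We reduce from the truth of a quantified Boolean formula
$\Phi=Q_1z_1\cdots Q_Nz_N\,\psi$, with $\psi$ in conjunctive normal
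form~\cite{Stockmeyer}.

\paragraph{Evaluation in rounds.}
Say that the bit 1 \emph{decides} $\exists$ and that the bit 0 decides
$\forall$. The following procedure stores only an index $d$, initially
0. In round $T=0,1,\dots$ it reads the binary digits $z=z_1\dots z_N$ of
$T$, with $z_1$ the most significant.
\begin{itemize}
\item If $d\geq1$ and $z_d=0$, it does nothing.
\item Otherwise the round is \emph{active}. The procedure computes
  $b=\psi(z)$ and sets $d$ to the largest $i$ such that $z_i=0$ and $b$
  does not decide $Q_i$. If there is no such $i$, it halts with output
  $b$.
\end{itemize}
Let $\mathrm{val}(w)$ be the value of $\Phi$ with its first $|w|$
variables fixed to $w$. We claim that in every active round
\begin{equation}\label{eq:inv}
 \mathrm{val}(z_1\dots z_{i-1})=\mathrm{val}(z_1\dots z_i)
 \quad\text{whenever } z_i=1.
\end{equation}
This holds in round 0. Assume it in an active round, and let $d$ be the
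new index, with $d=0$ if the procedure halts. For each $i>d$, either
$z_i=1$ or $b$ decides $Q_i$. Descending from $i=N$, we get
$\mathrm{val}(z_1\dots z_d)=b$. If the procedure halts, its output is
thus the value of $\Phi$.

Otherwise $z_d=0$ and $b$ does not decide $Q_d$, so
$\mathrm{val}(z_1\dots z_{d-1})=\mathrm{val}(z_1\dots z_{d-1}1)$. The
next active round has the digits $z_1\dots z_{d-1}10\dots0$, and it
satisfies~\eqref{eq:inv}. Active rounds increase and stay below $2^N$,
so the procedure halts in a round $T<2^N$ with the correct output.

\paragraph{Branching programs.}
By Proposition~\ref{prop:crr}, one round can be computed in logarithmic
space from $\Phi$, $d$, and the residues of $T$. Add a clock to the
machine so that, on any residues, it stays within its space bound and
takes exactly $\lambda$ steps, with $\lambda$ polynomial in $|\Phi|$.

For fixed $\Phi$ and $d$, the configurations of this machine form a
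layered branching program of depth $\lambda$, constructible in
polynomial time. Each inner node queries $T\bmod p$ for one of the
primes $p$ and has one outgoing arc per answer. Steps which read no
residue make a dummy query. Each leaf is labelled by a next index
$d'\geq1$ or by an output.

\paragraph{Construction of the graph.}
Take the disjoint union of these programs for $d=0,\dots,N$. Identify
each leaf labelled $d'$ with the root of the program for $d'$. Merge the
leaves with output 1 into a sink, and let the source be the root for
$d=0$.

Replace every arc by a path with $p_N$ inner vertices. A round now takes
$\Lambda=\lambda(p_N+1)$ steps. Each new vertex has a level
$0<\ell<\Lambda$, and walks from the source visit it only at times of
the form $\Lambda T+\ell$.

Consider the path for the answer $r$ to a query modulo $p$. For each of
the $p-1$ residues $r'\neq r$, choose a different inner vertex $v$ of
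this path. If its level is $\ell$, put
\[
 m_v=\Lambda p,\qquad a_v=\Lambda r'+\ell.
\]
This vertex is forbidden at time $\Lambda T+\ell$ exactly when
$T\equiv r'\pmod p$. So the path can be traversed safely in round $T$ if
and only if $r$ is the correct answer. Safe walks from the source
therefore follow the procedure, and one of them reaches the sink if and
only if $\Phi$ is true. The graph and the moduli have polynomial
size. \qed
\end{proof}

\subsection{From Periodic Graphs to Knock-outs}

\begin{theorem}\label{thm:cycles}
\SEQ{} is \PSPACE-hard under the synchronous mode, even if the network
is a disjoint union of cycles of copying variables, each cycle has one
controllable variable, and each control in $\mathcal R$ freezes exactly
one variable, to 0. It is \PSPACE-hard under the synchronous mode for
$\Gamma$-networks whenever $\Gamma$ contains a non-constant function.
\end{theorem}

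\begin{proof}
Take a periodic graph. We may assume that the only arc leaving the sink
is a loop.

\paragraph{Construction.}
Put $n_v=2m_v$ if $v$ is constrained, and $n_v=2$ otherwise. For each
vertex $v$ take variables $x_{v,j}$, with $j$ modulo $n_v$, and put
$f_{x_{v,j}}=x_{v,j+1}$. Let $\mu_v$ freeze $x_{v,0}$ to 0, and let
$\mathcal R$ consist of the pairs $(\mu_v,\mu_w)$ for the arcs $v\to w$.
Each cycle rotates, and using $\mu_v$ in step $i$ erases the bit which
started at position $i+1$ of cycle $v$.

In the starting state $s$, the cycle of a constrained vertex has ones at
the two positions $j\equiv a_v+1\pmod{m_v}$. The cycle of the source has
a one at position~1, and the cycle of the sink has two ones. All other
variables are 0. The target $t$ is obtained from $s$ by clearing the
cycles of the source and of the sink.

\paragraph{Correctness.}
Suppose that $t$ is reached. Then the controls of both the source and
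the sink have been used. The source has no incoming arc, so its control
was used in step 0. The number of ones in a cycle never increases, so no
one was erased from a constrained cycle. The controls therefore describe
a safe walk from the source to the sink.

Conversely, follow a safe walk from the source to the sink. Its first
step clears the cycle of the source. Then stay at the sink for at least
two steps, and until the total number of steps is a multiple of all
$n_v$. The resulting state is $t$. Lemma~\ref{lem:periodic} now gives the
first statement.

If $\Gamma$ contains a non-constant function, then $\Gamma^*$ contains
the identity or the negation. All cycles have even length, so
complementing the variables at odd positions turns every update function
into a negation. In either case Lemma~\ref{lem:const} gives the second
statement. \qed
\end{proof}

\section{Sequential Controllability within \NP}
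\label{sec:low}

We now treat the entries of Table~\ref{tab:main} which lie in \NP. In
CoFaSe, a step from $s$ to $s'$ is possible exactly when $s'(x)=f_x(s)$
for all $x\notin C$. In upper bounds for CoFaSe we may therefore assume
that $f_c=0$ for $c\in C$. We write $e_c$ for the state $\{c\}$.

\subsection{CoFaSe for Affine and Unary Networks}

The first lemma uses the classical controllable subspace of linear
systems theory. See~\cite{Fok} for this approach to XOR networks.

\begin{lemma}\label{lem:affine}
For $\Gamma$ of type~(d), CoFaSe and \ORBIT{} are equivalent under
polynomial-time Turing reductions. For unary networks, CoFaSe is in
\Ptime.
\end{lemma}

\begin{proof}
\ORBIT{} is CoFaSe for a linear network with $C=\emptyset$, so
Corollary~\ref{cor:xor} gives one reduction. Conversely, let
$F(s)=As+b$, and let $K_k$ be the span of the vectors $A^je_c$ with
$j<k$ and $c\in C$. The states reachable in exactly $k$ steps form the
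coset $F^k(s)+K_k$. The spaces $K_k$ increase and satisfy
$K_{k+1}=K_1+AK_k$. So for $k\geq n$ they all equal one space $K$ with
$AK\subseteq K$.

The values $k<n$ are tested by linear algebra. It remains to decide
whether $t+K$ is in the orbit of $F^n(s)+K$ under the affine map induced
on $\Ftwo^n/K$. After adding a coordinate equal to 1, this is an
instance of \ORBIT.

Now let $F$ be unary, so that each variable reads at most one parent.
Let $Y$ be the set of variables whose chain of ancestors enters a cycle,
and let $Z=X\setminus Y$. Then $C\subseteq Z$, the space $K$ is supported
on $Z$, and $F^k(s)|_Z$ does not depend on $k\geq n$. For $k\geq n$, the
condition $t\in F^k(s)+K$ thus splits into one linear test on $Z$ and
the equation $F^k(s)|_Y=t|_Y$.

Each connected component of $Y$ evolves autonomously and has one cycle,
of some length $\ell\leq n$. From time $n$ on, its trajectory is
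periodic with period dividing $2\ell$. The times $k\geq n$ at which it
agrees with $t$ form either the empty set or one residue class modulo
the least period, which we find by simulation. The resulting congruences
have a common solution if and only if they are pairwise
compatible. \qed
\end{proof}

The next lemma uses standard arguments on discrete logarithms of
matrices (cf.~\cite{Menezes}). We include a proof for completeness.

\begin{lemma}\label{lem:orbit}
\ORBIT{} is in $\NP\cap\coNP$.
\end{lemma}

\begin{proof}
In dimension $n$, an exponent $k<2^n$ can be checked by repeated
squaring. To certify a negative answer, test $k<n$ directly and replace
$v$ by $A^nv$. We may assume that $v\neq0$ and that $w=h(A)v$ for a
polynomial $h$, as the other cases are decided by linear algebra. Let
$g$ be the minimal polynomial of $v$ under $A$. Then $g(0)\neq0$, since
$A$ is invertible on the image of $A^n$. The question is whether $h$ is
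a power of $\xi$ in $\Ftwo[\xi]/(g)$.

Factor $g$ in polynomial time into powers $g_i^{e_i}$ of distinct
irreducibles, and put $R_i=\Ftwo[\xi]/(g_i^{e_i})$. Let $q$ be the power
of two with $n\leq q<2n$. The unit group of $R_i$ is the product of a
cyclic group of odd order and a group of exponent dividing $q$. Hence
$\eta=\xi^q$ has odd order $m_i$ in $R_i$, and its powers are exactly
the solutions of $y^{m_i}=1$.

The certificate gives each $m_i$ with its prime factorization, from
which the order can be verified. For each $0\leq j<q$, it shows that
$h_j=h\xi^{-j}$ is not a power of $\eta$ modulo $g$. Either it names an
$i$ with $h_j^{m_i}\neq1$ in $R_i$, or it gives exponents with
$\eta^{k_i}=h_j$ in each $R_i$ such that the congruences
$k\equiv k_i\pmod{m_i}$ are incompatible. \qed
\end{proof}

\subsection{CoFaSe for Disjunctive Networks}

Complementing all variables exchanges conjunctive and disjunctive
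networks, so we only consider the latter.

\begin{lemma}\label{lem:or}
For $\Gamma$ of type~(c), CoFaSe is \NP-complete. It is \NP-hard already
with one controllable variable.
\end{lemma}

\begin{proof}
We reduce from the following problem: given moduli $m_h\geq2$ in unary
and residues $a_h$, is there an integer $i$ with
$i\not\equiv a_h\pmod{m_h}$ for all $h$? It is \NP-hard by the encoding
of 3SAT due to Stockmeyer and Meyer~\cite{Stockmeyer}. One assigns the
$j$-th prime to the $j$-th variable and forbids its residues other than
0 and 1. For each clause, one forbids the falsifying residue modulo the
product of its primes.

Take a controllable variable $c$ with $f_c=0$, and a variable $y$ with
$f_y=y\vee c$. For each $h$ take variables $x_{h,j}$, with $j$ modulo
$m_h$, and put
\[
 f_{x_{h,0}}=x_{h,1}\vee c,\qquad f_{x_{h,j}}=x_{h,j+1}\quad(j\neq0).
\]
In the starting state $c=y=0$, and cycle $h$ has a single zero, at
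position $a_h+1$. The target is the same state with $y=1$.

Reaching the target requires $c(i)=1$ at some time $i$ before the end.
This destroys the zero of cycle $h$ forever exactly when
$i\equiv a_h\pmod{m_h}$, so $i$ must be a solution. Conversely, given a
solution $i\geq1$, set $c$ to 1 at time $i$ only, and stop at a larger
time divisible by all $m_h$. Since $\Gamma^*$ contains the binary
disjunction, the identity, and the constants, Lemma~\ref{lem:const}
gives hardness.

For membership, write $F(s)=As\vee b$ over the Boolean semiring. The
states reachable in $k$ steps are the unions of $F^k(s)$ with any
collection of vectors $A^je_c$, where $j<k$ and $c\in C$. At most $n$ of
these vectors are needed for a given union, and a shortest trajectory
has $k<2^n$. So $k$ and at most $n$ pairs $(j,c)$ form a certificate,
which is checked by repeated squaring. \qed
\end{proof}

\subsection{ConEvs for Unary and Disjunctive Networks}

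\begin{lemma}\label{lem:conevsP}
ConEvs is in \Ptime{} for unary networks and for disjunctive networks.
If $t$ is reachable from $s$, then one phase suffices in the unary case,
and two phases suffice in the disjunctive case.
\end{lemma}

\begin{proof}
The outcome of one phase can be found in polynomial time: compute
$F_\mu^{2^n}(s)$ by repeated squaring, over $\Ftwo$ or the Boolean
semiring, and test its stability. It therefore suffices to give
controls, computable in polynomial time, which lead from $s$ to $t$
whenever some sequence of phases does.

Let $H$ be the digraph on $X$ with an arc $y\to x$ whenever $x\notin C$
and $f_x$ depends on $y$. Call a variable \emph{recurrent} if it lies on
a cycle of $H$. The other variables induce an acyclic graph. Hence, if
$\mu$ freezes all of $C$ and the recurrent variables are eventually
constant along a trajectory of $F_\mu$, then this trajectory stabilizes.
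Its limit is determined by $\mu$ and by these constants.

Suppose that phases lead from $s$ to $t$. Let $s_0=s,s_1,\dots$ be the
whole trajectory, continued by $t$ forever. Then $s_{i+1}(x)=f_x(s_i)$
for all $i$ and all $x\notin C$. In particular, $t$ is stable under the
control $t|_C$.

In a unary network, a recurrent variable only reads its predecessor on
its cycle. The recurrent variables thus evolve in the same way under all
controls, and eventually agree with $t$. It follows that
$s\Rightarrow_{t|_C}t$.

In a disjunctive network, let $D$ be the set of variables $y$ such that
$t(x)=1$ for every recurrent $x$ reachable from $y$ in $H$, including
$y$ itself. The set $D$ is closed under the arcs of $H$. We have
$s_i\subseteq D$ for all $i$. Indeed, a value 1 travels along every walk
of $H$, and a walk to a recurrent variable can be made arbitrarily long.
In particular, $D$ contains $t$ and all uncontrollable variables with
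the update function 1. Moreover, $D$ and $t$ contain the same recurrent
variables.

Let $\mu$ freeze $C\cap D$ to 1 and $C\setminus D$ to 0. By induction
and monotonicity,
\[
  s_i\subseteq F_\mu^i(s)\subseteq D .
\]
So the recurrent variables eventually agree with $t$, and
$s\Rightarrow_\mu s'$ for some $s'$ with $t\subseteq s'\subseteq D$.
Under the control $t|_C$, the trajectory from $s'$ stays between $t$ and
$D$. Hence $s'\Rightarrow_{t|_C}t$. \qed
\end{proof}

\subsection{\SEQ{} for Constant Networks}

\begin{lemma}\label{lem:constant}
For $\Gamma$ of type~(a), \SEQ{} is \NP-complete.
\end{lemma}

\begin{proof}
By complementation, assume that $\Gamma$ contains the constant 0. Take a
formula in conjunctive normal form over $z_1,\dots,z_m$. Use one
controllable variable for each clause and one for each literal, all with
the update function 0, and use the asynchronous mode. For a literal
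$\ell$, let $\mu_\ell$ freeze the clauses containing $\ell$ to 1 and the
variable $\ell$ to 0. These controls are pairwise distinct. The control
mode contains a loop at each of them, and the pairs
$(\mu_\ell,\mu_{\ell'})$ where $\ell$ is a literal of $z_i$ and $\ell'$
is a literal of $z_{i+1}$.

The starting state is $0$, and the target is the set of clause
variables. A walk uses at most one literal of each $z_i$, so reaching
the target yields a satisfying assignment. Conversely, go through the
true literals of a satisfying assignment in order, and under $\mu_\ell$
update $\ell$ and each clause containing it. This reaches the target.

For membership, observe that the final value of an updated variable
depends only on the control in its last update. Mark the first step of a
trajectory and the steps containing last updates, of which there are at
most $n$. If steps $i<j$ use the same control and none of
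$i,\dots,j-1$ is marked, then the steps $i,\dots,j-1$ can be deleted. A
shortest trajectory thus has at most $(n+1)(2|\mathcal R|+1)$
steps. \qed
\end{proof}

\section{Complexity of Sequential Controllability}
\label{sec:main}

\subsection{ConEvs Is \PSPACE-complete}

We first prove Conjecture~1 of~\cite{Alhazov}, by adapting the
algorithms of that paper. In an arbitrary BCN, a control is an
assignment to Boolean control inputs, and $F_\mu(s)$ is given by
formulae or circuits in $\mu$ and $s$. Under an arbitrary mode, a phase
is a trajectory of $F_\mu$ ending in a stable state of $F_\mu$.

\begin{theorem}\label{thm:conj}
ConEvs is \PSPACE-complete for arbitrary BCN with an explicitly listed
mode. This remains true if all states of the list $S_\alpha$ must use
the same control sequence.
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{thm:linear}. For one starting state, a
non-deterministic algorithm stores the current state and control. It
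guesses a control $\mu$, guesses steps of $F_\mu$ one at a time, and at
some point verifies that the state is stable for $F_\mu$. It then
accepts if the state is in $S_\omega$, and otherwise begins a new phase.
The starting states are treated in turn.

For a common control sequence, the algorithm stores one current state
per element of $S_\alpha$. It advances all of them by one phase under
each guessed control, and accepts when all are in $S_\omega$. Both
algorithms use polynomial space, and Savitch's theorem~\cite{Savitch}
removes the non-determinism. \qed
\end{proof}

\subsection{The Classification}

It remains to treat type~(e). We use the usual dual-rail encoding, with
two extra variables which prevent the controls from making the rails
inconsistent.

\begin{lemma}\label{lem:general}
For $\Gamma$ of type~(e), CoFaSe and ConEvs are \PSPACE-hard.
\end{lemma}

\begin{proof}
We first obtain monotone gates, and then reduce to monotone networks.

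\paragraph{Gates.}
We claim that $\wedge$ and $\vee$ are computed by layered
$\Gamma^*$-circuits of the same depth. Suppose that all functions in
$\Gamma$ are monotone. A non-disjunctive one has a minimal true point
with at least two ones. Keeping two of these arguments and fixing the
rest as in that point gives $\wedge$. Dually, a non-conjunctive one
gives $\vee$.

Otherwise $\Gamma^*$ contains the negation. Write a non-affine member of
$\Gamma$ as a multilinear polynomial over $\Ftwo$, and choose a monomial
of least degree at least two. Keep two of its variables, fix its other
variables to 1, and fix all remaining variables to 0. We obtain
$h(x,y)=((x\oplus a)\wedge(y\oplus b))\oplus c$ for some constants
$a,b,c$. If $\Gamma^*$ contains the identity, then $\wedge$ and $\vee$
are obtained in three layers, by placing identities or negations before
and after $h$. If it does not, then $a=b\neq c$, so $h$ is NAND or NOR.
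Then $\neg h(x,y)$ and $h(\neg x,\neg y)$ give $\wedge$ and $\vee$ in
two layers.

A monotone circuit can be layered with polynomial overhead, using
$x\wedge x$ as a delay. By Lemmas~\ref{lem:const} and~\ref{lem:layers},
it now suffices to prove hardness of ConEvs, and of CoFaSe with
$C=\emptyset$, for networks given by monotone circuits.

\paragraph{Monotone networks.}
Let $F$ be given by arbitrary circuits. Replace each variable $x$ by
$x^+$ and $x^-$, both controllable if $x$ is. Call a state consistent if
$x^+\neq x^-$ for all $x$. De Morgan's laws give monotone circuits for
$x^+$ and $x^-$ which compute $f_x$ and $\neg f_x$ on consistent states.
Add uncontrollable variables $y_0,y_1$ with
\[
 f_{y_0}=y_0\vee\bigvee_{x}(x^+\wedge x^-),\qquad
 f_{y_1}=y_1\wedge\bigwedge_{x}(x^+\vee x^-).
\]
Encode a state $s$ by $x^+=s(x)$, $x^-=\neg s(x)$, $y_0=0$, and $y_1=1$.
A control of $F$ is imitated by freezing both rails, and this preserves
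steps and stable states. Uncontrolled reachability is \PSPACE-hard,
since one step of an LBA is computed by a circuit. This settles CoFaSe.

For ConEvs, consider a sequence of phases between two encoded states.
Since $y_0$ never decreases and $y_1$ never increases, all visited
states are consistent. For a phase with control $\nu$, let $\mu$ freeze
$c$ to $b$ whenever $\nu$ freezes $c^+$ to $b$ or $c^-$ to $\neg b$.
This is well defined, because the phase ends in a consistent state which
is stable under $\nu$. Each step of the phase encodes a step of $F_\mu$,
and its last state encodes a stable state of $F_\mu$. So the answer to
ConEvs is preserved, and Theorem~\ref{thm:linear} gives hardness. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite non-empty set of Boolean functions. For
$\Gamma$-networks with freeze controls, the problems defined in
Section~\ref{sec:prelim} have the following complexity.
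\begin{enumerate}
\item \SEQ{} is \NP-complete for type~(a). For all other types it is
  \PSPACE-complete, even under the synchronous mode.
\item ConEvs is in \Ptime{} for types (a), (b), and (c), and
  \PSPACE-complete for types (d) and (e).
\item CoFaSe is in \Ptime{} for types (a) and (b), \NP-complete for
  type~(c), and \PSPACE-complete for type~(e). For type~(d) it is
  polynomial-time Turing equivalent to \ORBIT{} and lies in
  $\NP\cap\coNP$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three problems are in \PSPACE{} by~\cite[Theorems~4
and~5]{Alhazov} and Theorem~\ref{thm:conj}. Item~1 follows from
Lemma~\ref{lem:constant} and Theorem~\ref{thm:cycles}. Item~2 follows
from Lemma~\ref{lem:conevsP}, Theorem~\ref{thm:linear} with
Corollary~\ref{cor:xor}, and Lemma~\ref{lem:general}. Item~3 follows
from Lemmas~\ref{lem:affine}, \ref{lem:orbit}, \ref{lem:or},
and~\ref{lem:general}, since $\NP\cap\coNP$ is closed under
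polynomial-time Turing reductions. \qed
\end{proof}

\begin{remark}
One may vary ConEvs by requiring stable starting states, or by allowing
the last phase to stop before it stabilizes. Neither change affects
\PSPACE-completeness for types (d) and (e). Our reductions produce
distinct starting and target states which are stable for the
uncontrolled network. If such a target is entered by a step of $F_\mu$,
it has the frozen values, and so it is stable for $F_\mu$. For the upper
bound, one omits the last stability test. In contrast, the proof of
Lemma~\ref{lem:conevsP} does use the stability of the final state. \qed
\end{remark}

\section{Conclusion and Discussion}
\label{sec:concl}

\subsection{Controllability versus Reachability}

For unrestricted networks, sequential controllability has the same
complexity as reachability, as emphasized in~\cite{Alhazov}. This does
not carry over to restricted networks, unless complexity classes
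collapse. Synchronous reachability is in \Ptime{} for unary networks,
where \SEQ{} is \PSPACE-complete. It is in $\NP\cap\coNP$ for linear
networks, where ConEvs is \PSPACE-complete.

Waiting for stable states has opposite effects in two classes. In a
disjunctive network it removes the timing constraints which make CoFaSe
\NP-hard, and two phases always suffice. In a linear network it enforces
equalities throughout a phase, and these equalities supply the
conjunction which the update functions lack.

\subsection{Open Questions}

Our classification of CoFaSe and ConEvs concerns the synchronous mode.
The rings of Theorem~\ref{thm:linear} and the layers of
Lemma~\ref{lem:layers} rely on it, and we leave the asynchronous
classification open. We also do not know whether \ORBIT{} is in \Ptime.
By Theorem~\ref{thm:main}, this is the same as asking whether CoFaSe is
tractable for affine networks.

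\begin{thebibliography}{99}

\bibitem{Alhazov}
A.~Alhazov, V.~Ferrari-Dominguez, R.~Freund, N.~Glade, and S.~Ivanov.
A P systems variant for reasoning about sequential controllability of
Boolean networks. arXiv:2303.00110, 2023.

\bibitem{Austin}
P.~Austin, N.~Mazzocchi, S.~Bose, and P.~Totzke.
Temporal explorability games. arXiv:2412.16328, 2024.

\bibitem{Barrett}
C.~L. Barrett, H.~B. Hunt~III, M.~V. Marathe, S.~S. Ravi,
D.~J. Rosenkrantz, and R.~E. Stearns.
Complexity of reachability problems for finite discrete dynamical
systems. \emph{J. Comput. Syst. Sci.}, 72, 2006.

\bibitem{Cai}
J.-Y. Cai and M.~Furst.
PSPACE survives constant-width bottlenecks.
\emph{Int. J. Found. Comput. Sci.}, 2, 1991.

\bibitem{Chiu}
A.~Chiu, G.~Davida, and B.~Litow.
Division in logspace-uniform $\mathrm{NC}^1$.
\emph{RAIRO Theor. Inform. Appl.}, 35, 2001.

\bibitem{Drobyshev}
A.~Drobyshev and G.~Bokov.
A complete complexity dichotomy for cyclic attractor detection in
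Boolean networks with restricted local rules. arXiv:2606.30270, 2026.

\bibitem{Fok}
C.~H. Fok, L.~Sun, T.~Akutsu, and W.-K. Ching.
On the number of control nodes of threshold and XOR Boolean networks.
arXiv:2509.16077, 2025.

\bibitem{Gao}
Z.~Gao, X.~Chen, and T.~Ba\c{s}ar.
Controllability of conjunctive Boolean networks with application to gene
regulation. arXiv:1705.00759, 2017.

\bibitem{Goller}
S.~G\"oller and M.~Lohrey.
Branching-time model checking of one-counter processes.
arXiv:0909.1102, 2009.

\bibitem{Kannan}
R.~Kannan and R.~J. Lipton.
Polynomial-time algorithm for the orbit problem. \emph{J. ACM}, 33, 1986.

\bibitem{Kosub}
S.~Kosub.
Dichotomy results for fixed-point existence problems for Boolean
dynamical systems. arXiv:0801.3802, 2008.

\bibitem{Mandon}
H.~Mandon, C.~Su, S.~Haar, J.~Pang, and L.~Paulev\'e.
Sequential reprogramming of Boolean networks made practical.
In \emph{Proc. CMSB}, 2019.

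\bibitem{Menezes}
A.~J. Menezes and Y.-H. Wu.
The discrete logarithm problem in $\mathrm{GL}(n,q)$.
\emph{Ars Combin.}, 47, 1997.

\bibitem{Pardo}
J.~Pardo, S.~Ivanov, and F.~Delaplace.
Sequential reprogramming of biological network fate.
\emph{Theor. Comput. Sci.}, 872, 2021.

\bibitem{RiosWilson}
M.~R\'{\i}os-Wilson and G.~Theyssier.
Intrinsic simulations and universality in automata networks.
arXiv:2209.09527, 2022.

\bibitem{Savitch}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape
complexities. \emph{J. Comput. Syst. Sci.}, 4, 1970.

\bibitem{Stockmeyer}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time. In \emph{Proc. STOC}, 1973.

\bibitem{Weiss}
E.~Weiss, M.~Margaliot, and G.~Even.
Minimal controllability of conjunctive Boolean networks is NP-complete.
arXiv:1704.07291, 2017.

\end{thebibliography}

\end{document}
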